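# Limits of Cluster Formation in Serverless Semi-Decentralized Federated Learning with Metropolis Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much clustering can accelerate consensus in serverless semi-decentralized federated learning (SSD-FL). Gossip is memoryless and positive semidefinite, with Metropolis weights computed on the whole network or inside clusters. Consider large networks with $N$ devices and diameter at most $D$, where $5\le D\le N/2$. With any fixed number $k$ of clusterings, we show that the optimal worst-case consensus time is $\Theta(ND+N^{1+1/(k+1)})$. SSD-FL has $k=1$, so its optimum is $\Theta(ND+N^{3/2})$, and a linear-time algorithm attains it. By contrast, every single clustering that meets a fixed conductance threshold needs $\Omega(N^2)$ steps on some tree of diameter at most four. We also consider matching an arbitrary symmetric gossip matrix on every disagreement vector. For fixed $k\ge1$ and large maximum degree $\Delta$, the optimal worst-case slowdown is $\Theta(\Delta^{1/k})$. For this task, the first clustering gives no improvement in order, while the second gives a square root.

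## I. Introduction

In decentralized federated learning (FL), devices average their models over device-to-device links. The time needed to reach consensus controls how far heterogeneous data can pull these models apart. Wang, Chiang, and Poor [1] proposed SSD-FL, which alternates gossip inside clusters with gossip over the whole network. They select clusters subject to a conductance threshold and implement both regimes with Metropolis weights.

Clustering only switches links off, so it is not obvious why it should accelerate consensus. The reason is that Metropolis weights depend on degrees: removing links at a device strengthens its remaining links. Cluster formation is therefore a restricted form of weight design. We ask how much this restricted design can achieve, both with one clustering and with time-varying clusters, which [1] leaves for future work.

### A. Outline and Summary of Contributions

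Sec. II reviews earlier work and Sec. III gives the model. Sec. IV proves lower bounds, and Sec. V forms clusters that match them. Proofs are in the appendices. Our results concern memoryless, positive semidefinite gossip with Metropolis weights.

- **Optimal consensus time:** For fixed $k$, large $N$, and $5\le D\le N/2$, we determine the best worst-case consensus time (Theorems 1 and 3). The lower bound carries over to the consensus gap during training, even if clusters are chosen with knowledge of the losses.
- **Cost of conductance thresholds:** A fixed threshold, as in [1] with a fixed learning rate, forfeits the entire worst-case improvement in order (Proposition 1).
- **Optimal emulation of gossip matrices:** For fixed $k\ge1$ and large $\Delta$, we determine the worst-case cost of matching a given gossip matrix in every direction (Theorems 2 and 4).

The middle two rows below are our results. The other two are known or elementary.

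| Available gossip | Worst-case consensus time | Worst-case emulation cost |
|---|---|---|
| Global Metropolis only | $\Theta(N^2)$ | $\Theta(\Delta)$ |
| One clustering added (SSD-FL) | $\Theta(ND+N^{3/2})$ | $\Theta(\Delta)$ |
| $k\ge1$ clusterings added | $\Theta_k(ND+N^{1+1/(k+1)})$ | $\Theta_k(\Delta^{1/k})$ |
| Arbitrary symmetric weights | $\Theta(ND)$ | $\Theta(1)$ |

## II. Related Work

### A. Clustering for decentralized FL

The bounds of [1] depend on the spectra of the cluster and network matrices. They do not compare the selected clustering with the best one. Dutta et al. [2] analyze consensus for given clusters. Zheng et al. [3] recently combined clustering with additional backhaul links, whereas we keep the network fixed. Koloskova et al. [4] bound decentralized SGD in terms of a period $\tau$ and a contraction $p$ per period. Their ratio $\tau/p$ is our consensus time.

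### B. Gossip weights and sparsification

Lazy Metropolis gossip has consensus time $O(N^2)$ on every connected graph [5], [6]. We reuse the fact behind this bound, that degrees along a shortest path sum to at most $3N$. Olshevsky [6] obtains $O(N)$ by adding memory to the mixing step, which lies outside our model.

Optimized weights improve the Metropolis spectral gap by at most $O(\Delta)$ [7]. Olesker-Taylor and Zanetti [8] characterize fast mixing by vertex conductance, and they construct fast chains by weighting a breadth-first search (BFS) tree by subtree sizes. These works choose weights freely. We may choose only partitions, and every link inside a cluster stays active.

Our emulation bound builds on [9] and [10]. Its proof also adapts fraternal augmentations [11], determinant-based local search [12], and the use of Kadison–Singer to select one vector from each group [13].

## III. System Model

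### A. Network model

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ vertices, diameter at most $D$, and maximum degree at most $\Delta$. Nonnegative edge weights $w$ define a Laplacian by
$$x^\top L_wx=\sum_{uv\in E}w_{uv}(x_u-x_v)^2 .$$
The *load* of $w$ is its largest weighted degree. The symmetric stochastic matrices on $G$ are exactly the matrices $I-L_w$ with load at most $1$.

A *clustering* $\mathcal S_j$ is a partition of $V$. Let $d_j(v)$ count the neighbors of $v$ in its own cluster. An edge $uv$ inside a cluster has Metropolis weight
$$a^j_{uv}=\frac1{1+\max\{d_j(u),d_j(v)\}},$$
and other edges have weight $0$. Let $L_j$ be the resulting Laplacian. We always set $\mathcal S_0=\{V\}$.

### B. Training mechanisms

A *$k$-schedule* consists of clusterings $\mathcal S_1,\dots,\mathcal S_k$ and a periodically repeated sequence
$$A_t=I-M_t\succeq0,\qquad M_t=\beta_tL_{j(t)},\qquad t=1,\dots,\tau,$$
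where $j(t)\in\{0,\dots,k\}$ and $0<\beta_t\le1$. The period $\tau$ is arbitrary. The choice $\beta_t=1/2$ always makes $A_t$ positive definite, as [1, Assumption 3] requires. SSD-FL takes $\tau_a$ steps with $\mathcal S_1$ and then $\tau_r$ steps with $\mathcal S_0$.

As in [1], model parameters are scalars. They evolve by $\theta_t=A_t\theta_{t-1}-\eta u_t$. Here $u_t$ collects the local optimizers' update directions and is zero in steps without training. The *consensus gap* is $\|\theta_t-\bar\theta_t\mathbf 1\|/\sqrt N$, where $\bar\theta_t$ is the network average.

The disagreement removed from a vector $x$ per step is
$$\mathcal Q(x)=\frac{\|x\|^2-\|A_\tau\cdots A_1x\|^2}{\tau}.$$
We use two measures, each possibly infinite.

- The *consensus time* $T$ is the least number with $\|x\|^2\le T\mathcal Q(x)$ for all $x\perp\mathbf 1$.
- The *emulation cost* $\kappa(w)$ of weights with load at most $1$ is the least number with $x^\top L_wx\le\kappa(w)\mathcal Q(x)$ for all $x$.

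Up to scaling, $x^\top L_wx$ is the graph regularizer that $I-L_w$ contributes to the effective loss of [1].

Let $\gamma^*=\max_w\lambda_2(L_w)$, over weights with load at most $1$, be the optimal spectral gap. Following [8], weight each edge of a BFS tree by the size of the subtree below it, divided by $2N$. Cauchy–Schwarz along the paths to the root gives
$$1/\gamma^*\le2ND. \tag{1}$$

### C. Theoretical background

**Fact 1** ([9, Theorem 1.4]). *Let $\xi_i$ be finitely many independent, finitely supported random vectors with $\sum_i\mathbb E\xi_i\xi_i^\top=I$ and $\mathbb E\|\xi_i\|^2\le\epsilon$. With positive probability, $\|\sum_i\xi_i\xi_i^\top\|\le(1+\sqrt\epsilon)^2$.*

Padding with short deterministic vectors extends this to $\sum_i\mathbb E\xi_i\xi_i^\top\preceq I$.

**Fact 2** ([10, Corollary 3.5]). *There is an absolute constant $C_0$ such that every weighted graph $w$ has a reweighted subgraph $w'$ that is a union of $C_0$ forests and satisfies $\frac12L_w\preceq L_{w'}\preceq2L_w$.*

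For multigraphs, merge parallel edges and keep one representative. Comparing diagonals shows that the load at most doubles.

We also use standard properties of the effective resistance $R_H$ in a connected weighted graph $H$. The *leverages* $w_eR_H(e)$ of the edges inside a nonempty vertex set $X$ sum to at most $|X|-1$. Let $\operatorname{st}(H)$ be the sum, over spanning trees, of the product of their edge weights. Adding an edge $e$ multiplies $\operatorname{st}(H)$ by $1+w_eR_H(e)$. Deleting an edge $e$ multiplies it by $1-w_eR_H(e)$.

## IV. Theoretical Results

### A. Properties of schedules

Write $\bar M=\tau^{-1}\sum_tM_t$. We first relate the dynamics to quadratic forms.

**Lemma 1** (Schedule estimates).

*(a) For every $x$, $\ \tau^{-2}\max_tx^\top M_tx\le\mathcal Q(x)\le4x^\top\bar Mx$.*

*(b) If devices start at a common point and $\|u_t\|_\infty\le B$ for all $t$, the consensus gap never exceeds $3\eta BT$.*

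*(c) Let $T<\infty$ and $g\perp\mathbf 1$. Suppose that $u_t=g$ at a fixed fraction $\alpha$ of the positions in the period, and $u_t=0$ elsewhere. Then, for every nonconstant $x$,*
$$\limsup_{t\to\infty}|\langle g,\theta_t\rangle|\ge\frac{\alpha\eta}2\,\frac{\langle g,x\rangle^2}{x^\top\bar Mx}.$$

*Proof.* See Appendix A. ∎

The upper bound in (a) is an analogue of Gao's quantum union bound [14]. It holds for all symmetric, stochastic, positive semidefinite $A_t$ on $G$ and gives $T\ge1/(4\gamma^*)$. Thus alternating such matrices cannot beat optimized static weights by more than a constant factor.

Now set $a_e=\max_{0\le j\le k}a_e^j$ and $K=2(k+1)$. Then
$$\bar M\preceq L_a,\qquad a_e\le1. \tag{2}$$
The next lemma shows that links needing different weights at one device use up different clusterings.

**Lemma 2** (One scale per clustering). *Let $m$ be a positive integer, and let $E_1,\dots,E_p$ be disjoint sets of edges at a vertex $v$, with $|E_i|=m^i$. Call $e\in E_i$ weak if $a_e\le Km^{-i-1}$. If at most half of each $E_i$ is weak, then $d_j(v)\ge m/K$ for at least $p$ indices $j\in\{0,\dots,k\}$.*

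*Proof.* See Appendix B. ∎

### B. Lower bounds for cluster formation

**Theorem 1** (Consensus time lower bound). *Fix $k\ge0$. There is $c_k>0$ such that, for all sufficiently large $N$ and all integers $5\le D\le N/2$, some $N$-vertex tree of diameter at most $D$ forces every $k$-schedule to have*
$$T\ge c_k\big(ND+N^{1+1/(k+1)}\big).$$
*Moreover, there are fixed local losses $g_v\theta$, with $|g_v|\le1$, with the following property. Under every $k$-schedule with $T<\infty$, plain gradient steps at a fixed fraction $\alpha$ of the positions in the period give a consensus gap whose limit superior is at least $c_k\alpha\eta(ND+N^{1+1/(k+1)})$.*

*Proof.* See Appendix B. ∎

These losses satisfy the smoothness and bounded-gradient assumptions of [1].

We next examine the conductance requirement of [1]. For a cluster $C$ with $|C|\ge2$, its conductance is the minimum of $\operatorname{cut}(X,C\setminus X)/|X|$ over $X\subset C$ with $0<|X|\le|C|/2$. The cut is measured in the cluster's own Metropolis weights.

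**Proposition 1** (Cost of a conductance threshold). *Let $0<\Phi\le1$ and $N\ge6/\Phi$. On some $N$-vertex tree of diameter at most four, every $1$-schedule whose nonsingleton clusters in $\mathcal S_1$ have conductance at least $\Phi$ satisfies $T\ge\Phi N^2/192$.*

*Proof.* See Appendix B. ∎

The threshold in [1] is at least $\sqrt{2\eta}$. For fixed $\eta$, any clustering that meets it therefore needs $\Omega(N^2)$ steps on this tree. Theorem 3 will give $O(N^{3/2})$ on the same tree.

Emulation faces a further obstruction, because cluster membership is transitive. Placing all links of a cycle inside clusters also activates all its chords.

**Theorem 2** (Emulation lower bound). *Let $k\ge1$ and $\Delta\ge2^{k+2}$. There are a graph of maximum degree at most $\Delta$ and weights $w$ of load at most $1$ such that every $k$-schedule has*
$$\kappa(w)\ge\frac{\Delta^{1/k}}{640k^2}.$$

*Proof.* See Appendix C. ∎

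## V. Cluster Formation

### A. Backbone clusters

To match Theorem 1, we form a thin cluster that runs through the bottlenecks of the network. The tokens below are used only during cluster formation.

**Algorithm 1: Backbone cluster formation**

Set $m=N^{1/(k+1)}$ and $U_0=V$. Fix a root $o$ and a BFS tree of $G$ rooted at $o$. Place one token on every device. For $j=0,\dots,k$, perform the following steps.

1. If $j\ge1$, let $Z_j$ be the set of nonroot devices holding tokens, and start with $U_j=\{o\}$. For each $z\in Z_j$ not yet in $U_j$:
   - Walk from $z$ toward $o$ in the fixed tree, stopping at the first vertex $y$ within distance two of $U_j$ in $G$.
   - If this distance is exactly two, choose a *connector* adjacent to both $y$ and $U_j$.
   - Add the walk and its connector, if any, to $U_j$.
2. Let $\mathcal S_j$ consist of $U_j$ and singletons.
3. Take a BFS tree of $G[U_j]$ rooted at $o$, and visit its nonroot vertices from the leaves upward. A vertex holding fewer than $m^{j+1}$ tokens passes all of them to its parent. Other vertices keep their tokens.

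Each stage takes $O(|E|)$ time. Indeed, maintaining the vertices within distance two of $U_j$ requires scanning each adjacency list at most twice.

**Theorem 3** (Consensus time upper bound). *For every connected $G$ and $k\ge0$, take the clusterings of Algorithm 1. Every schedule that uses each of $\mathcal S_0,\dots,\mathcal S_k$ at least once with $\beta_t\ge1/2$ satisfies*
$$T\le96(k+1)^2\tau^2\big(ND+N^{1+1/(k+1)}\big).$$

*Proof.* See Appendix D. ∎

Taking $\tau=k+1$ matches Theorem 1. When $D\ge\sqrt N$, one clustering already attains the order $ND$, which is the worst-case optimum even for freely chosen weights.

**Corollary 1** (Optimal consensus gap of SSD-FL). *Fix $\tau_a,\tau_r\ge1$, $\beta_t=1/2$, and a common initialization. Let $N$ be large and $5\le D\le N/2$. Over networks and local optimizers whose update directions are bounded by $B$, the best worst-case guarantee on the consensus gap that cluster formation can provide is $\Theta(\eta B(ND+N^{3/2}))$.*

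*Proof.* Theorem 3 and Lemma 1(b) give the upper bound. Theorem 1, with losses scaled by $B$, gives the lower bound. ∎

### B. Time-varying clusters

To match Theorem 2, we first move the target weights onto a subgraph that is everywhere close to a forest. Write $e_H(X)$ for the number of edges of $H$ inside $X$.

**Proposition 2** (Sparse reweighting). *There is an absolute constant $c>0$ with the following property. For all weights $w$ on $G$ with load at most $1$, there are weights $w'$ on $G$ with load at most $1$ and $L_{w'}\succeq cL_w$, whose support $H'$ is triangle-free and satisfies $e_{H'}(X)\le\frac{10}9|X|$ for all $X\subseteq V$.*

*Proof.* See Appendix E. ∎

Such a graph can be split among $k$ clusterings so that heavy edges lie in small clusters.

**Theorem 4** (Emulation upper bound). *There is an absolute constant $C$ such that, for all $k\ge1$, all connected $G$, and all weights $w$ of load at most $1$, some $k$-schedule of period $k+1$ has*
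$$\kappa(w)\le Ck^3\Delta^{1/k}.$$
*In particular, some $k$-schedule has $T\le Ck^3\Delta^{1/k}/\gamma^*$.*

*Proof.* See Appendix F. ∎

Thus two clusterings come within $O(\sqrt\Delta)$ of optimized weights on every network, and $O(\log\Delta)$ clusterings come within $O(\log^3\Delta)$. Unlike Theorem 3, this is an existence result, and its constant is very large.

## VI. Conclusion

For Metropolis gossip with a fixed number of clusterings, we have determined the optimal worst-case orders of the consensus time and the emulation cost. For consensus, one thin backbone is optimal in the worst case, while a fixed conductance threshold can forfeit the gain. These results do not address test accuracy.

One related quantity remains undetermined: the worst-case ratio $T\gamma^*$ under the best $k$-schedule. Theorem 1 with $D=5$, together with (1), shows that its exponent in $\Delta$ is at least $1/(k+1)$. Theorem 4 shows that it is at most $1/k$.

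## References

[1] S. Wang, M. Chiang, and H. V. Poor, "Towards serverless semi-decentralized federated learning with heterogeneous optimizers," arXiv:2606.06687, 2026.

[2] A. Dutta, A. M. Boker, and T. T. Doan, "Convergence rates of distributed consensus over cluster networks: A two-time-scale approach," arXiv:2104.07781, 2021.

[3] W. W. Zheng, H. Liu, and Y.-J. A. Zhang, "Wireless decentralized federated learning via device clustering and inter-cluster link enhancement," arXiv:2607.08797, 2026.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[5] Y. Nonaka, H. Ono, K. Sadakane, and M. Yamashita, "The hitting and cover times of Metropolis walks," *Theoret. Comput. Sci.*, 2010.

[6] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186, 2014.

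[7] S. Boyd, P. Diaconis, and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Rev.*, 2004.

[8] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," *Probab. Theory Related Fields*, 2024.

[9] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, 2015.

[10] T. Chu, M. B. Cohen, J. W. Pachocki, and R. Peng, "Constant arboricity spectral sparsifiers," arXiv:1808.05662, 2018.

[11] J. Nešetřil and P. Ossona de Mendez, "Grad and classes with bounded expansion I. Decompositions," *European J. Combin.*, 2008.

[12] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," *COLT*, 2019.

[13] M. Bownik and I. Londner, "On syndetic Riesz sequences," *Israel J. Math.*, 2019.

[14] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, 2015.

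## Appendix A: Proof of Lemma 1

Since $0\preceq M_t\preceq I$, every vector $y$ satisfies
$$\|M_ty\|^2\le y^\top M_ty,\qquad\|A_ty\|^2\le\|y\|^2-y^\top M_ty. \tag{3}$$

**(a)** Let $x_0=x$, $x_t=A_tx_{t-1}$, and $e_t=x_{t-1}^\top M_tx_{t-1}$. By (3), $\sum_te_t\le\tau\mathcal Q(x)$. Cauchy–Schwarz gives
$$\tau\mathcal Q(x)\le2\langle x,x-x_\tau\rangle=2\sum_tx^\top M_tx_{t-1}\le2\sqrt{\tau x^\top\bar Mx}\,\sqrt{\tau\mathcal Q(x)},$$
which is the upper bound. The lower bound follows from
$$\sqrt{x^\top M_tx}\le\sqrt{e_t}+\|x-x_{t-1}\|\le\sum_{s\le t}\sqrt{e_s}\le\tau\sqrt{\mathcal Q(x)}.$$

**(b)** Over one period, gossip multiplies the gap by at most $\sqrt{1-\tau/T}\le1-\tau/(2T)$, and updates add at most $\tau\eta B$. Hence the gap is at most $2\eta BT$ at the end of every period. Within a period it grows by at most $\tau\eta B\le T\eta B$.

**(c)** The average is preserved, and the period map contracts $\mathbf 1^\perp$. The iterates therefore converge to a periodic orbit, on which we work. Put $W=\max_t|\langle g,\theta_t\rangle|$ and $S=\sum_{t=1}^\tau\theta_{t-1}^\top M_t\theta_{t-1}$.

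Summing the updates gives $\sum_tM_t\theta_{t-1}=-\alpha\tau\eta g$. By Cauchy–Schwarz,
$$(\alpha\tau\eta)^2\langle g,x\rangle^2\le\tau(x^\top\bar Mx)\,S.$$
Also $\|A_t\theta_{t-1}\|^2=\|\theta_t+\eta u_t\|^2\ge\|\theta_t\|^2+2\eta\langle u_t,\theta_t\rangle$. Summing and using (3) gives $S\le2\alpha\tau\eta W$. Combining the two inequalities proves (c). ∎

## Appendix B: Proofs of Lemma 2, Theorem 1, and Proposition 1

**Lemma 2.** Each non-weak edge of $E_i$ lies inside a cluster of some $\mathcal S_j$ with $d_j(v)<m^{i+1}/K$. There are at least $m^i/2$ such edges and $k+1$ clusterings. One such $j$ therefore serves at least $m^i/K$ of them, so
$$m^i/K\le d_j(v)<m^{i+1}/K.$$
These intervals are disjoint for different $i$, so the $p$ indices obtained are distinct. ∎

**Theorem 1.** Let $m=\lfloor(N/(4k+4))^{1/(k+1)}\rfloor$. For large $N$ we have $m\ge2$ and $m^{k+1}=\Theta_k(N)$.

Join two hubs $u,u'$ by a path of $D-4$ edges. For each $i=1,\dots,k+1$, give each hub $m^i$ branches. Each of these is a star on $m^{k+1-i}$ vertices whose center is joined to the hub. The path and the branches each use at most $N/2$ vertices. Attach all remaining vertices to $u$ as leaves. The diameter is at most $D$. Set $g=1$ on the branches of $u$, $g=-1$ on the branches of $u'$, and $g=0$ elsewhere.

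Fix a schedule. Let $E_i$ be the $m^i$ edges from $u$ to its branches of type $i$.

- If more than half of some $E_i$ is weak, let $x$ indicate the branches behind its weak edges.
- Otherwise, Lemma 2 gives $d_j(u)\ge m/K$ for all $j$. The first edge $e$ of the hub path then has $a_e\le K/m$. Let $x$ indicate the side of $e$ containing $u$.

In both cases $\langle g,x\rangle\ge m^{k+1}/2$, and (2) gives $x^\top\bar Mx\le K/m$.

For a second test vector, let $x$ decrease linearly from $1$ at $u$ to $0$ at $u'$, and give branches and leaves the value of their hub. Then $\langle g,x\rangle\ge m^{k+1}$ and $x^\top\bar Mx\le1/(D-4)\le5/D$. This estimate holds for arbitrary weights of load at most $1$.

The better of the two vectors satisfies
$$\frac{\langle g,x\rangle^2}{x^\top\bar Mx}=\Omega_k\big(N^2(D+m)\big).$$
Since $g\perp\mathbf 1$, every vector $y$ satisfies $\langle g,y\rangle^2\le N\|y-\bar y\mathbf 1\|^2$. Taking $y=x$ and using Lemma 1(a) bounds $T$. Taking $y=\theta_t$ and using Lemma 1(c) bounds the gap. ∎

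**Proposition 1.** Let $b=\lceil2/\Phi\rceil\le3/\Phi$. Join a hub $u$ to the centers of $b$ stars, each with $\lfloor N/(2b)\rfloor\ge N/(4b)$ vertices. Attach the remaining vertices to $u$ as leaves. Then $d_0(u)\ge N/2$.

If $d_1(u)\ge1$, any edge at $u$ inside its cluster is a cut of weight at most $1/(1+d_1(u))$. Hence $d_1(u)<1/\Phi<b$. So the edge $e$ to some star is inactive in $\mathcal S_1$, and $a_e\le2/N$.

The indicator $x$ of this star has $\|x-\bar x\mathbf 1\|^2\ge N/(8b)$. Lemma 1(a) gives $\mathcal Q(x)\le8/N$. Thus $T\ge N^2/(64b)\ge\Phi N^2/192$. ∎

## Appendix C: Proof of Theorem 2

Let $m=\lfloor(\Delta/4)^{1/k}\rfloor$, so that $m\ge2$ and $m\ge\Delta^{1/k}/8$. Take a cycle of length $4m(m+1)$ and mark every $4m$-th vertex. Join one marked vertex $z$ by chords to the other $m$ marked vertices. Give every cycle vertex sets $E_1,\dots,E_k$ of pendant edges, with $|E_i|=m^i$. The maximum degree is at most $2+m+2m^k\le\Delta$.

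Let $w$ be $1/4$ on cycle edges, $1/(2km^i)$ on each $E_i$, and $0$ on chords. Its load is $1$. Fix a schedule.

If some edge of some $E_i$ is weak, test with the indicator of its leaf. Lemma 1(a) and (2) give $\kappa(w)\ge m/(8kK)$.

Otherwise, by Lemma 2, each cycle vertex $v$ has at most one index $j$ with $d_j(v)<m/K$. Suppose every cycle edge had $a_e>K/m$. Each would then lie inside a cluster of a clustering in which both its ends have degree below $m/K$. By uniqueness, this is the same clustering all around the cycle. The whole cycle then lies in one cluster, where $z$ has degree at least $m$. This is a contradiction.

Hence some cycle edge $uv$ has $a_{uv}\le K/m$. After possibly swapping $u$ and $v$, there are $m$ consecutive unmarked vertices $v=v_0,\dots,v_{m-1}$ leading away from $u$. Set $x=1-i/m$ on $v_i$ and its leaves, and $x=0$ elsewhere. No chord or pendant edge contributes, so
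$$x^\top L_wx\ge\frac14,\qquad x^\top\bar Mx\le\frac Km+m\cdot\frac1{m^2}.$$
Thus $\kappa(w)\ge m/(16(K+1))$.

In both cases, $\kappa(w)\ge m/(80k^2)\ge\Delta^{1/k}/(640k^2)$. ∎

## Appendix D: Proof of Theorem 3

We first show that every shortest path $P$ to $o$ in $G[U_j]$ satisfies
$$\sum_{e\in P}\frac1{a^j_e}\le2\sum_{v\in P}d_j(v)\le48\Big(D+\frac N{m^j}\Big). \tag{4}$$
The first inequality follows from $1+\max\{d,d'\}\le d+d'$ for $d,d'\ge1$. A vertex of a graph is adjacent to at most three vertices of any shortest path in that graph. For $j=0$, this proves (4).

Let $j\ge1$ and $n=|Z_j|\le N/m^j$. Call the root, the stopping vertices $y$, and the connectors *special*. There are at most $2n+1$ of them. Call the other vertices of $U_j$ *regular*.

A regular vertex is at distance at least three in $G$ from everything added before its walk. So each vertex is adjacent to regular vertices of at most one walk. Each walk is a shortest path in $G$, so each vertex has at most three regular neighbors.

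From any vertex of $U_j$, we reach $o$ by following its walk to the end, crossing at most two edges to an earlier part of $U_j$, and repeating. There are at most $2n$ crossing edges, and each increases the distance to $o$ in $G$ by at most one. Every other step decreases that distance by one. Hence $G[U_j]$ is connected, and $P$ has at most $D+4n$ edges. Counting regular and special neighbors separately gives
$$\sum_{v\in P}d_j(v)\le3(D+4n+1)+3(2n+1)\le24(D+n).$$
This proves (4).

Let $p_j(v)$ be the position of the token of $v$ before stage $j$. The root keeps its own token and $m^{k+1}=N$, so $p_{k+1}(v)=o$ for all $v$.

In stage $j$, each token moves along part of a shortest path to $o$ in $G[U_j]$. Each edge carries fewer than $m^{j+1}\le N$ tokens. Weighted Cauchy–Schwarz along each token's path, with (4), gives
$$\sum_v\big(x_{p_j(v)}-x_{p_{j+1}(v)}\big)^2\le48m^{j+1}\Big(D+\frac N{m^j}\Big)x^\top L_jx\le48N(D+m)\,x^\top L_jx.$$
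For $x\perp\mathbf 1$, it follows that
$$\|x\|^2\le\sum_v(x_v-x_o)^2\le48(k+1)N(D+m)\sum_{j=0}^kx^\top L_jx.$$
Since each clustering is used with $\beta_t\ge1/2$, Lemma 1(a) gives
$$\sum_{j=0}^kx^\top L_jx\le2(k+1)\tau^2\mathcal Q(x). \tag{5}$$
This completes the proof. ∎

## Appendix E: Proof of Proposition 2

An *$s$-thread* is a path of $s$ vertices of degree two whose two outer edges end outside the path. We need a standard counting lemma.

**Lemma 3** (Threads). *Let $s\ge3$. A nonempty graph with girth greater than $s$ and $|E|<(1+\frac1{3s-1})|V|$ has a vertex of degree at most one or an $s$-thread.*

*Proof.* Suppose not. By the girth assumption, there are no $s$ consecutive vertices of degree two, and no component is a cycle. Suppress all vertices of degree two. This leaves a multigraph with $n'$ vertices and $e'\ge3n'/2$ edges. Then $|V|\le n'+(s-1)e'\le(s-\frac13)e'$. Hence $|E|-|V|=e'-n'\ge e'/3\ge|V|/(3s-1)$, a contradiction. ∎

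Fix $h=18$, $r=2h$, and $q=6h$. All $O(1)$ terms below are absolute constants. We may assume that the support of $w$ is connected, by treating its components separately.

Call a change of weights *harmless* if it multiplies the load by $O(1)$ and satisfies $L_{\rm old}\preceq O(1)L_{\rm new}$. We make $O(1)$ harmless changes and rescale at the end. Throughout, $w$ denotes the current weights.

### Step 1: Controlling short paths

We construct a support graph $F$ and a set of directed simple paths in $F$, called *arcs*, with three properties.

1. Every edge, in one direction, is an arc.
2. Every vertex is a nonfinal vertex of $O(1)$ arcs.
3. If two arcs with the same first vertex together form a path of length at most $r$, then that path, in one direction, is an arc.

Whenever an edge is deleted, we discard the arcs containing it. This preserves all three properties.

We use induction on $\ell=1,\dots,r$, with arcs of length at most $\ell$ and property 3 required up to length $\ell$. For $\ell=1$, apply Fact 2 and orient each forest toward its roots.

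For $\ell\ge2$, call a path of length $\ell$ a *candidate* if it is formed by two existing arcs with the same first vertex. An internal vertex of a candidate is nonfinal on one of these two arcs. By property 2, each vertex is therefore internal to $O(1)$ candidates. Every edge of a candidate has an internal endpoint, so each edge also lies on $O(1)$ candidates. Greedy coloring splits the candidates into $O(1)$ classes, each consisting of paths with disjoint edge sets and disjoint interiors.

Process the classes in turn, ignoring candidates that have lost an edge. For each candidate $P$ in the current class, create a virtual edge between its ends with weight $\omega_P=\min_{e\in P}w_e$. Apply Fact 2 to the virtual graph to obtain weights $\omega'$. Then:

- if $\omega'_P>0$, add $\omega'_P$ to the weight of every edge of $P$;
- if $\omega'_P=0$, delete a lightest edge $e_P$ of $P$.

We check that this is harmless. Let $W$ be the old load. By edge-disjointness, $\omega$ has load at most $W$, so $\omega'$ has load at most $2W$. A vertex gains at most $2W$ as an endpoint and at most $4W$ as an internal vertex.

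Write $\nabla_Px$ for the difference of $x$ between the ends of $P$. Each deleted edge satisfies
$$w_{e_P}(\nabla_{e_P}x)^2\le\ell\Big(\omega_P(\nabla_Px)^2+\sum_{e\in P\setminus e_P}w_e(\nabla_ex)^2\Big).$$
Cauchy–Schwarz along the retained paths gives $L_\omega\preceq2L_{\omega'}\preceq2\ell L_{\rm new}$. Summing, $L_{\rm old}\preceq(1+\ell+2\ell^2)L_{\rm new}$.

After all classes are processed, the virtual edges of the surviving candidates form $O(1)$ forests. Orient these candidates so that $O(1)$ start at each vertex, and add them as arcs. Properties 1 and 2 still hold. Two arcs forming a path of length at most $\ell$ are both old, so property 3 holds up to length $\ell$. This completes the induction.

**Removing short cycles.** Split a cycle of length at most $r$ into as few arcs as possible. By property 3, either all its arcs point the same way around the cycle, or it consists of two arcs with the same first vertex. By property 2, each edge therefore lies on $O(1)$ such cycles.

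Split these cycles into $O(1)$ edge-disjoint classes. Class by class, delete a lightest edge of every intact cycle. Each class loses a factor of at most $r$, by Cauchy–Schwarz. Now $F$ has girth greater than $r$.

The arcs give the following property.

> **(∗)** Consider distinct paths in $F$, of lengths between $1$ and $r$, such that each vertex is internal to $O(1)$ of them. Each path can be assigned to one of its ends so that each vertex receives $O(1)$ paths.

To see this, split each path into as few arcs as possible. By property 3, all its arcs point toward one vertex $s$ of the path. Assign the path to an end $u\ne s$. Only $O(1)$ concatenations of at most $r$ arcs start at $u$. The concatenation from $u$ to $s$ is either the whole path or ends at an internal vertex of it. In either case, it leaves $O(1)$ possibilities for the path.

### Step 2: A sparse subgraph with small resistances

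Consider the connected spanning subgraphs $H$ of $F$ with $e_H(X)\le(1+1/q)|X|$ for all $X$. Spanning trees qualify. Choose one that maximizes $\operatorname{st}(H)$. We claim that
$$w_eR_H(e)\le(q+1)^q\qquad\text{for all }e\in F\setminus H. \tag{6}$$

Add $e$ to $H$. For the current graph $J$, let $\varphi(X)=q\,e_J(X)-(q+1)|X|$. This function is integer-valued and supermodular, and initially it is at most $q$.

Suppose its maximum is positive. By supermodularity, the maximizers are closed under intersection, so there is a least maximizer $X_0$. It contains more than $(1+1/q)|X_0|$ edges, so one of them has leverage less than $q/(q+1)$. Delete that edge. The graph stays connected, and $\operatorname{st}$ falls by a factor of at most $q+1$. The edge lies inside every maximizer, so $\max\varphi$ falls by at least one.

After at most $q$ deletions, the graph qualifies again. Maximality of $H$ gives $(1+w_eR_H(e))(q+1)^{-q}\le1$, which proves (6).

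### Step 3: Edges that can be added together

By Lemma 3, we can dismantle $H$ by repeatedly removing a vertex of degree at most one or a $2h$-thread. Call each removed vertex or thread a *unit*.

A vertex removed with degree one takes its neighbor as its *parent*. A vertex removed with degree zero has no parent. In a thread, each vertex takes as its parent the next vertex in the direction away from the thread's *middle edge*. The parent edges form a forest, and all other edges of $H$ are middle edges.

For each $e\in F\setminus H$, start with the active path $P_e=e$ and the empty set $O_e$. Perform $h$ rounds. In each round, use (∗) to assign every active $P_e$ to one of its ends $u$, and add $u$ to $O_e$. If $u$ has a parent, extend $P_e$ to that parent. Otherwise deactivate $P_e$.

We check that (∗) applies in each round. Each $P_e$ is a nonbacktracking walk of length at most $h+1\le r$, so it is a path by the girth bound. The paths are distinct, since $e$ is the only edge of $P_e$ outside $H$. Internal vertices of $P_e$ belong to $O_e$. By induction over the $h$ rounds, each vertex belongs to $O(1)$ sets $O_e$.

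At the end, $O_e$ consists of initial segments of the parent chains of the two ends of $e$. Either $|O_e|=h$, or $O_e$ contains a vertex with no parent.

Say that distinct edges $e,e'$ *conflict* if $O_e$ and $O_{e'}$ meet a common unit. Each edge has $O(1)$ conflicts. We claim that every conflict-free set $Y\subseteq F\setminus H$ satisfies
$$e_{H\cup Y}(X)\le(1+2/h)|X|=\tfrac{10}9|X|\qquad\text{for all }X. \tag{7}$$

Call $v\in X$ a *top* if it has no parent in $X$. The number of parent edges inside $X$ is $|X|$ minus the number of tops. We count the other edges inside $X$ as follows.

- At most $|X|/h$ edges $e\in Y$ have $O_e\subseteq X$ and $|O_e|=h$, because these sets are disjoint. For any other edge $e\in Y$ inside $X$, the set $O_e$ contains a top. Charge $e$ to one such top. Each unit receives at most one charge.
- At most $|X|/h$ middle edges have a full half of their thread in $X$. Any other middle edge inside $X$ has a top in each half of its thread. Charge it to one of these two tops that is still uncharged.

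No top is charged twice, which proves (7).

### Step 4: Selecting a conflict-free set

Put $\Lambda=100(q+1)^q$ and $\mathcal L(Y)=\Lambda L_H+L_Y$, where both Laplacians use the weights $w$. We work on $\mathbf 1^\perp$. Start with $Y=F\setminus H$, and split the edges of the conflict graph into $O(1)$ matchings.

Process the matchings in turn. For $e=uv\in Y$, let
$$z_e=\sqrt{w_e}\,\mathcal L(Y)^{-1/2}(\mathbf 1_u-\mathbf 1_v).$$
Then $\sum_{e\in Y}z_ez_e^\top\preceq I$, and (6) gives $\|z_e\|^2\le1/100$.

From each matched pair with both members still in $Y$, independently choose one member $e$ uniformly. Apply Fact 1 to the vectors $\sqrt2z_e$. Some outcome satisfies
$$\sum_{e\text{ chosen}}z_ez_e^\top\preceq\tfrac12\big(1+\sqrt{1/50}\big)^2I\preceq\tfrac23I.$$
Delete the chosen edges from $Y$. The new $\mathcal L(Y)$ is at least one third of the old one.

After all matchings are processed, $Y$ is conflict-free and $\mathcal L(Y)\succeq3^{-O(1)}L_F$. Using weights $\Lambda w$ on $H$ and $w$ on $Y$ is therefore harmless. The support satisfies (7) and has girth greater than $r$. Rescaling to load at most $1$ proves the proposition. ∎

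## Appendix F: Proof of Theorem 4

Take $w'$ from Proposition 2, and let $m=\Delta^{1/k}$. Global Metropolis weights are at least $1/(2\Delta)$. Hence every edge with $w'_e\le m^{1-k}=m/\Delta$ satisfies $w'_e\le2ma_e^0$. For $k=1$, this covers all edges.

For $k\ge2$, give each remaining edge the *level* $i\in\{1,\dots,k-1\}$ for which $m^{-i}<w'_e\le m^{1-i}$. Since the load is at most $1$, each vertex meets fewer than $m^i$ edges of level $i$.

We color these edges with $k$ colors. We also give every vertex $v$ a bijection $\pi_v$ from $\{0,\dots,k-1\}$ to the colors, and we call $v$ a *center* in every color other than $\pi_v(0)$. We maintain three conditions.

1. Vertex $v$ has at most one edge of color $\pi_v(0)$.
2. For $i\ge1$, all its edges of color $\pi_v(i)$ have level $i$.
3. Every edge meets a center in its color, and every monochromatic component has at most three centers.

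Since $10/9<9/8$, Lemma 3 applies with $s=3$ to every nonempty subgraph. We may therefore remove a vertex of degree at most one or a $3$-thread, color the rest by induction, and restore what was removed.

*Restoring a vertex.* An isolated vertex takes any bijection. Suppose $u$ is attached to $v$ by an edge of level $i$. Color this edge $\pi_v(i)$, and choose any $\pi_u$ with $\pi_u(0)=\pi_v(i)$. This adds no center to an existing component.

*Restoring a thread $y_1y_2y_3$.* First attach $y_1$ and $y_3$ to their outer neighbors as above. Let $i$ and $i'$ be the levels of $y_1y_2$ and $y_2y_3$. If $i\ne i'$, then $k\ge3$. Only $\pi_{y_1}(0)$ is prescribed, so in that case we can arrange $\pi_{y_1}(i)\ne\pi_{y_3}(i')$. Color the two edges $c_1=\pi_{y_1}(i)$ and $c_3=\pi_{y_3}(i')$, respectively.

- If $c_1\ne c_3$, set $\pi_{y_2}(0)=c_1$ and $\pi_{y_2}(i')=c_3$.
- If $c_1=c_3$, then $i=i'$, and we set $\pi_{y_2}(i)=c_1$.

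Complete $\pi_{y_2}$ arbitrarily. The two inner edges lie in new monochromatic components contained in the thread, so all three conditions hold.

Let $\mathcal S_j$ consist of the components of color $j$, including isolated vertices. By conditions 1 and 2, all edges of a component have the same level $i$. By condition 3, the component has at most $3m^i+1\le4m^i$ vertices. Whatever other edges of $G$ this cluster induces, each of its colored edges therefore has
$$a_e^j\ge\frac1{4m^i}\ge\frac{w'_e}{4m}.$$
Together with the bound for the light edges, this gives
$$cL_w\preceq L_{w'}\preceq4m\sum_{j=0}^kL_j.$$

Use each clustering once with $\beta_t=1/2$. Then (5) gives $\kappa(w)\le8(k+1)^3\Delta^{1/k}/c$. Finally, choosing $w$ with $\lambda_2(L_w)=\gamma^*$ gives $T\le\kappa(w)/\gamma^*$. ∎
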